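# A Short Proof of the Convergence Rate of Recursive Empirical Bayes Tests for a One-side Truncation Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence rate of the recursive empirical Bayes test for a one-side truncation parameter under asymmetric quadratic loss. The test statistic is written as a single average of independent variables, and one mean square estimate gives both asymptotic optimality and the rate. If the marginal density is smooth of order $s$, an integrability condition of order $\lambda\in(0,1]$ holds, and the bandwidths lie between $n^{-1/(s+1)}$ and $n^{-1/(2s+2)}$, the regret is $O(n^{-\lambda s/(2s+2)})$. An example shows that the bandwidth restriction, which is used in the original proof but missing from the original statement, cannot simply be dropped.

## 1 Introduction

The empirical Bayes (EB) method is due to Robbins [2]. Convergence rates of EB tests were obtained by Johns and Van Ryzin [3], and tests for truncation parameters under linex loss were studied in [4, 5]. For asymmetric quadratic loss, the paper [1] builds a test on the recursive density estimator of [6, 7]. Its main result, Theorem 3.2, is the rate $O(n^{-\lambda s/(2s+2)})$.

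The proof in [1] expands the loss in powers of $\theta$, bounds fractional moments of three estimators, and recombines the bounds. It rests on four lemmas, two of them quoted. We leave the loss unexpanded. The statistic is then one average, and only the first two moments of its summand have to be computed. No fractional moments, derivative estimators or quoted lemmas are needed.

The tools are classical, and our contribution is the shorter route. Lemma 2.1 is the usual comparison for plug-in rules ([3], [8, Chapter 2]), the dominated convergence argument is that of [2], and the bias and variance calculation for recursive kernels is standard [9, 10]. Treating a whole test statistic as an independent sum is also familiar from work on monotone EB tests. The statement in [1] omits its bandwidth choice, and its formulas contain misprints. Remarks 1 and 2 deal with these points.

Given $\theta$, let $X$ have density
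$$f(x|\theta)=u(x)\varphi(\theta)I(a<\theta<x<b),\qquad \varphi(\theta)=\Big[\int_\theta^b u(t)\,dt\Big]^{-1},$$
where $-\infty\le a<b\le\infty$ and $u\ge0$ is integrable. Under an unknown prior $G$, the marginal density is
$$f(x)=u(x)v(x),\qquad v(x)=\int_{(a,x)}\varphi\,dG,$$
and we set $f=0$ outside $(a,b)$.

We test $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$. With $d_0$ denoting acceptance and $d_1$ rejection, the losses of [1] are
$$L(\theta,d_0)=k_1(\theta-\theta_0)^2I(\theta<\theta_0),$$
$$L(\theta,d_1)=[k_2(\theta-\theta_0)^2+k_3(\theta-\theta_0)]I(\theta\ge\theta_0),$$
where $k_1,k_2,k_3>0$. Put $\ell=L(\cdot,d_0)-L(\cdot,d_1)$. This function is continuous, monotone and piecewise quadratic, so
$$|\ell(t)|\le c(1+t^2),\qquad \ell'(t)^2\le c(1+t^2)\quad(t\ne\theta_0).\tag{1}$$
Throughout, $c$ denotes constants independent of $n$ and $x$. Interchanging the two losses only changes the sign of $\ell$ and does not affect the theorems or their proofs.

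A test that accepts $H_0$ with probability $\delta(x)$ has Bayes risk
$$R(\delta,G)=\int_a^b\beta(x)\delta(x)\,dx+C_G,\qquad \beta(x)=u(x)\int_{(a,x)}\ell\varphi\,dG,\tag{2}$$
where $C_G=\int L(\theta,d_1)\,dG$. The Bayes test is therefore $\delta_G=I(\beta\le0)$.

Here, as in [1], the risk formula presupposes that $C_G$ and $\beta$ are finite. Since $\varphi$ is nondecreasing and bounded away from zero, this amounts to $\int|\ell|\,dG<\infty$, which we assume. Consequently
$$\int_a^b|\beta|\,dx\le\int|\ell|\,dG<\infty.\tag{3}$$

Section 2 constructs the test and estimates its error. Section 3 derives the theorems.

## 2 Construction of the EB Test

Insert $\ell(\theta)=\ell(x)-\int_\theta^x\ell'(t)\,dt$ in (2). Since $\ell'$ has constant sign, the two integrations may be interchanged, giving
$$\beta(x)=\ell(x)f(x)-u(x)\int_a^x\ell'(t)v(t)\,dt.\tag{4}$$

Let the past observations $X_1,\dots,X_n$ be independent with density $f$, and independent of $(X,\theta)$. Fix an integer $s\ge2$. The following assumptions are in force from now on.

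**(A1)** The kernel $K$ is square integrable and vanishes off $(0,1)$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$.

**(A2)** The functions $w_1(x)=\int_a^xt^2\frac{v(t)}{u(t)}\,dt$ and $w_2(x)=\int_a^x\frac{v(t)}{u(t)}\,dt$ are finite on $(a,b)$. In particular, $u>0$ almost everywhere on $\{v>0\}$.

The finiteness of $\int K^2$, $w_1$ and $w_2$ is used tacitly in [1]. We write $w=w_1+w_2$. The notation $f\in C_{s,\alpha}$ means that $f$ is $s$ times differentiable on $\mathbb R$, with $|f|\le\alpha$ and $|f^{(s)}|\le\alpha$.

Take bandwidths $h_1,\dots,h_n\in(0,1]$, which may depend on $n$. Following (4), define
$$Z_i(x)=\frac{\ell(x)}{h_i}K\Big(\frac{x-X_i}{h_i}\Big)-u(x)\frac{\ell'(X_i)}{u(X_i)}I(X_i\le x),$$
$$\beta_n(x)=\frac1n\sum_{i=1}^nZ_i(x),\qquad \delta_n=I(\beta_n\le0).\tag{5}$$
This is the test of [1] in unexpanded form (see Remark 2). Its regret is
$$D_n=R(\delta_n,G)-R(\delta_G,G)=\int_a^bE[\beta(\delta_n-\delta_G)]\,dx.$$
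Define nonnegative quantities $\rho_n(x)$ and $\varepsilon_n$ by
$$\rho_n(x)^2=E[\beta_n(x)-\beta(x)]^2,\qquad \varepsilon_n^2=\Big(\frac1n\sum_{i=1}^nh_i^s\Big)^2+\frac1{n^2}\sum_{i=1}^n\frac1{h_i}.$$

**Lemma 2.1.** $\displaystyle 0\le D_n\le\int_a^b\min\{|\beta|,\rho_n\}\,dx.$

**Proof** We have $\beta(\delta_n-\delta_G)=|\beta|I(\delta_n\ne\delta_G)$. When the tests differ, $0$ lies between $\beta$ and $\beta_n$. So this quantity is at most $|\beta_n-\beta|$, as well as at most $|\beta|$. Take expectations, use $E|\beta_n-\beta|\le\rho_n$, and integrate. ∎

**Lemma 2.2.** Let $x\in(a,b)$.

(I) If $f$ is continuous at $x$, $\max_ih_i\to0$ and $n\min_ih_i\to\infty$, then $\rho_n(x)\to0$.

(II) If $f\in C_{s,\alpha}$, then
$$\rho_n(x)\le c\Big[(1+x^2)\varepsilon_n+u(x)\sqrt{w(x)/n}\Big].$$

**Proof** By (A2), the second term of $Z_i$ is unbiased for the second term of (4). A change of variable in the first term, together with (1), gives
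$$EZ_i-\beta(x)=\ell(x)\int_0^1K(t)[f(x-h_it)-f(x)]\,dt,\tag{6}$$
$$EZ_i^2\le\frac{2\ell(x)^2}{h_i}\int_0^1K(t)^2f(x-h_it)\,dt+c\,u(x)^2w(x).\tag{7}$$
By independence,
$$\rho_n(x)^2\le\Big(\frac1n\sum_{i=1}^n[EZ_i-\beta(x)]\Big)^2+\frac1{n^2}\sum_{i=1}^nEZ_i^2.\tag{8}$$

In case (I), the integral in (6) tends to zero and the integral in (7) is bounded for large $n$, both uniformly in $i$. Hence both terms of (8) tend to zero.

In case (II), the integral in (7) is at most $\alpha\int K^2$. By Taylor's formula, the bracket in (6) is a linear combination of $t,\dots,t^{s-1}$ plus a remainder of modulus at most $\alpha h_i^s/s!$. These powers integrate to zero against $K$, so the integral in (6) has modulus at most $ch_i^s$. Substituting in (8) and using (1) proves the bound. ∎

## 3 Asymptotic Optimality and Rates of Convergence

**Theorem 3.1.** Assume (A1) and (A2). If $f$ is continuous on $(a,b)$, $\max_ih_i\to0$ and $n\min_ih_i\to\infty$, then $D_n\to0$.

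**Proof** The integrand in Lemma 2.1 tends to zero by Lemma 2.2(I). It is dominated by $|\beta|$, which is integrable by (3). ∎

This contains Theorem 3.1 of [1]. We now turn to the main result.

**Theorem 3.2.** Assume (A1), (A2), $f\in C_{s,\alpha}$ and, for some $0<\lambda\le1$,
$$J=\int_a^b|\beta|^{1-\lambda}\big(1+x^2+u\sqrt w\big)^\lambda\,dx<\infty.$$
Then $D_n\le cJ\varepsilon_n^\lambda$. In particular, if
$$n^{-1/(s+1)}\le h_i\le n^{-1/(2s+2)}\qquad(1\le i\le n),\tag{9}$$
then
$$R(\delta_n,G)-R(\delta_G,G)=O\big(n^{-\frac{\lambda s}{2(s+1)}}\big).\tag{10}$$

**Proof** Since $h_i\le1$, we have $n^{-1/2}\le\varepsilon_n$. Lemmas 2.1 and 2.2(II) therefore give
$$D_n\le\int_a^b\min\{|\beta|,\rho_n\}\,dx\le\int_a^b|\beta|^{1-\lambda}\rho_n^\lambda\,dx\le cJ\varepsilon_n^\lambda.$$
Under (9), each of the two terms of $\varepsilon_n^2$ is at most $n^{-s/(s+1)}$. ∎

The range (9) is the one chosen in the proof of Lemma 2.2(II) of [1], and $J<\infty$ is exactly the integrability used in the proof of its main theorem. The printed hypotheses, however, carry weights $|x|^{k\lambda}$ that can vanish at the origin, and one of them leaves $k$ unspecified. The origin is not discussed in [1]. The next statement closes this gap, whether the unspecified $k$ is read as $k=0$ or as $k=1,2$.

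**Corollary 3.3.** Assume (A1), (A2), $f\in C_{s,\alpha}$ and (9). Suppose that, for some $0<\lambda\le1$ and for either $k=0$ or $k=1$,
$$\int_a^b|\beta|^{1-\lambda}|x|^{2\lambda}dx<\infty,\qquad\int_a^b|\beta|^{1-\lambda}|x|^{k\lambda}u^\lambda w_i^{\lambda/2}dx<\infty\quad(i=1,2).$$
Then (10) holds.

**Proof** Only a neighbourhood of $0$ could make $J$ infinite. There the functions $|\beta|^{1-\lambda}\le1+|\beta|$ and $|\beta|^{1-\lambda}u^\lambda\le|\beta|+u$ are integrable, and the nondecreasing function $w$ is bounded unless $b=0$. So Theorem 3.2 applies unless $k=1$ and $b=0$.

In that case put $\eta=n^{-1/(2s+2)}$ and split the integral of Lemma 2.1 at $-\eta$. For $x\le-\eta$ we have $n^{-1/2}=\eta^{s+1}\le|x|\eta^s$, so Lemma 2.2(II) gives
$$\rho_n\le c\eta^s\big(1+x^2+|x|u\sqrt w\big).$$
As in Theorem 3.2, this part contributes $O(\eta^{\lambda s})$.

For the other part, fix $x_0<0$ with $v(x_0)>0$. Since $\ell$ is bounded on $[x_0,0]$, we have $\int_{(a,x)}|\ell|\varphi\,dG\le c(1+v(x))\le cv(x)$ for $x_0<x<0$. Thus $|\beta|\le cf$ there. Also $f(x)\le c|x|^s$ by Taylor's formula, because $f$ vanishes on $[0,\infty)$. Hence $(-\eta,0)$ contributes $O(\eta^{s+1})$, and (10) follows. ∎

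**Remark 1** (Bandwidths). The statement of Theorem 3.2 in [1] asks only that $\max_i h_i\to0$ and $n\min_i h_i\to\infty$. These conditions alone give no polynomial rate.

Take $(a,b)=(0,1)$, $u(x)=(1-x)^{s+1}$ and $dG\propto\theta^s\varphi(\theta)^{-1}d\theta$. Then $f\propto[x(1-x)]^{s+1}$ on $(0,1)$, so $f\in C_{s,\alpha}$ for some $\alpha$. Since $\beta$ is bounded and $w\le c/u$, all the integrability conditions hold. For small $\theta_0>0$ we have $\int_0^1\ell(\theta)\theta^sd\theta<0$, so $\beta<0$ on some interval $(x_1,1)$ with $x_1>0$.

Let every $h_i$ equal $h=\sqrt{\log n}/n$. If no observation lies in $(x-h,x)$ and at least one lies below $x$, then $\beta_n(x)>0$ almost surely, because $\ell'<0$ off $\theta_0$. Therefore
$$D_n\ge\big[(1-\alpha h)^n-P(X>x_1)^n\big]\int_{x_1}^1|\beta|\,dx=n^{-o(1)}.$$
So a restriction such as (9) has to be part of the statement.

**Remark 2** (The formulas of [1]). Let $f_n(x)$, $v_{1n}(x)$ and $v_{2n}(x)$ be the averages over $i\le n$ of
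$$h_i^{-1}K\big((x-X_i)/h_i\big),\qquad X_iI(X_i\le x)/u(X_i),\qquad I(X_i\le x)/u(X_i),$$
respectively. For $x\ge\theta_0$, expanding (5) gives, almost surely,
$$\begin{aligned}\beta_n(x)={}&2k_2u(x)v_{1n}(x)+(k_3-2k_2\theta_0)u(x)v_{2n}(x)\\&-[k_2(x-\theta_0)^2+k_3(x-\theta_0)]f_n(x)\\&-2(k_1+k_2)u(x)v_{1n}(\theta_0)-[k_3-2(k_1+k_2)\theta_0]u(x)v_{2n}(\theta_0).\end{aligned}$$
This is formula (12) of [1] with its slips corrected. The printed version drops a factor $\theta_0$, reverses the last sign, leaves the two unknown values at $\theta_0$ unestimated, and does not treat $x<\theta_0$ separately.

Our proof of Theorem 3.2 does not depend on these corrections. Suppose the printed formulas (6) and (12) of [1] are taken as the definitions of $\beta$ and $\beta_n$. They have the form of our (4) and (5), with a quadratic polynomial in place of $\ell$, a linear polynomial in place of $\ell'$, and a common nonrandom term that cancels in $\beta_n-\beta$. The bounds (1) still hold, so the two lemmas and Theorem 3.2 apply unchanged to $\int\beta(E\delta_n-\delta_G)\,dx$.

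**Remark 3** (Recursive updating). The statistic can be updated one observation at a time when $h_i$ does not depend on $n$. The condition $\max_{i\le n}h_i\to0$ of [1] excludes this case, but Theorem 3.2 covers it. For $h_i=i^{-\gamma}$ with $0<\gamma<1/s$, we have $\varepsilon_n^2=O(n^{-2s\gamma}+n^{\gamma-1})$. Thus, when $f\in C_{s,\alpha}$ and $J<\infty$, the choice $\gamma=1/(2s+1)$ gives the faster rate
$$D_n=O\big(n^{-\lambda s/(2s+1)}\big).$$
Both this rate and (10) come arbitrarily close to $O(n^{-1/2})$ if the hypotheses hold with $\lambda$ close to $1$ and $s$ large.

## References

[1] The source paper, on recursive empirical Bayes tests for the parameter of the one-side truncation distribution family with asymmetric loss functions. (The copy used carries no author or publication data.)

[2] H. Robbins, The empirical Bayes approach to statistical decision problems, *Ann. Math. Statist.* 35 (1964), 1–20.

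[3] M. V. Johns, Jr. and J. Van Ryzin, Convergence rates for empirical Bayes two-action problems II. Continuous case, *Ann. Math. Statist.* 43 (1972), 934–947.

[4] Y. Xu and Y. Shi, Empirical Bayes test for truncation parameters using linex loss, *Bull. Inst. Math. Acad. Sinica* (2004), no. 3.

[5] T. Liang, Monotone empirical Bayes test for a truncation parameter distribution using linex loss, *Bull. Inst. Math. Acad. Sinica (N.S.)* 1 (2006), 397–411.

[6] C. T. Wolverton and T. J. Wagner, Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory* 15 (1969), 258–265.

[7] H. Yamato, Sequential estimation of a continuous probability density function and mode, *Bull. Math. Statist.* 14 (1971), 1–12.

[8] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[9] E. J. Wegman and H. I. Davies, Remarks on some recursive estimators of a probability density, *Ann. Statist.* 7 (1979), 316–327.

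[10] F. Comte and N. Marie, Bandwidth selection for the Wolverton–Wagner estimator, arXiv:1902.00734 (2019).
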